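\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\lqq}{\leqslant}
\newcommand{\gqq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[A pathwise proof of the tradeoff]{A pathwise proof of the tradeoff between almost sure error tolerance and mean deviation frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estrada, H\"ogele and Steinicke showed that if a weighted double series of error probabilities converges, then the prescribed rate of convergence holds almost surely, and the series bounds a moment of the number of errors and of the time of the last error, counted from the initial index. We give a short proof. The series is the expectation of a nonnegative random sum, and the quantity to be estimated is one of its terms. The constant is unchanged, and neither the weights nor the tolerances need to be monotone. For nondecreasing weights we also bound the moment of the number of errors by a single series. The tradeoffs for $L^2$-bounded martingales in a separable Hilbert space and for real martingales with square summable increment bounds follow.
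\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent Let $X_n\to X$ almost surely, fix tolerances $\e_n>0$, and say that an error occurs at time $n$ on the event $A_n=\{|X_n-X|>\e_n\}$. Two random variables describe how soon the tolerances are met:
\begin{enumerate}
\item[(a)] the number $\oO$ of errors, called the deviation frequency;
\item[(b)] the time $\m$ of the last error, called the modulus of convergence.
\end{enumerate}
The condition $\EE[\oO]<\infty$ for all constant tolerances is the complete convergence of Hsu and Robbins \cite{HR47}. Power moments of $\m$, and their relation to weighted series of the type considered by Baum and Katz \cite{BK65}, were studied for random walks by Chow and Lai \cite{CL75} and underlie the notion of $r$-quick convergence \cite{La76}. For limit laws of both variables see Hjort and Fenstad \cite{HF92}.

The main result of Estrada, H\"ogele and Steinicke \cite[Lemmas 1 and 2]{EHS}, on which their martingale theorems and applications rest, allows arbitrary dependence. For the initial index $1$ it says the following. If $(a_n)$ is positive and nondecreasing, $(\e_n)$ is nonincreasing, and
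\[
K_a:=\sum_{n=1}^\infty a_n\sum_{k=n}^\infty \PP(A_k)<\infty,
\]
then, with $\sS(N)=a_1+\dots+a_N$,
\begin{equation}\label{e:intro}
\limsup_{n\to\infty}|X_n-X|\cdot\e_n^{-1}\lqq 1\quad\PP\text{-a.s.}
\qquad\text{and}\qquad
\EE[\sS(\oO)]\lqq\EE[\sS(\m)]\lqq K_a .
\end{equation}
This is a tradeoff because smaller tolerances enlarge the events $A_n$ and so leave fewer admissible weights.

The proof in \cite{EHS} follows Estrada and H\"ogele \cite[Proposition 1 and Theorem 1]{EH22}, who treated $\oO$ alone. For nested events it computes the law of a truncated count, sums by parts and removes the truncation. General events are replaced by their tail unions, whose probabilities are estimated by a union bound and whose count is identified with $\m$. The almost sure rate comes from the classical Borel-Cantelli lemma. The result is quoted and applied to Brownian paths in \cite{HS23}.

Our proof of \eqref{e:intro} is the following. Charge a fine of $\sS(n)$ for an error at time $n$. Then \emph{$K_a$ is the expected total of the fines, and $\sS(\m)$ is the last fine}. One fine is at most the total, which gives the moment bound. Each fine is at least $a_1$, so a finite total means finitely many errors, which gives the rate.

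This point of view has three advantages.
\begin{enumerate}
\item[(a)] The proof of \eqref{e:intro} uses no nested case, tail unions, truncation, summation by parts or tail-sum formula, and it does not call on the Borel-Cantelli lemma. The exact identities which \cite[Lemma 1]{EHS} also contains take one further line.
\item[(b)] The monotonicity hypotheses are not needed.
\item[(c)] The loss in the estimate is explicit: $K_a-\EE[\sS(\m)]$ is the expected total of the fines before the last one.
\end{enumerate}
If the weights are nondecreasing, charging only $a_n$ at time $n$ gives $\EE[\sS(\oO)]\lqq\sum_n a_n\PP(A_n)$. For polynomially decaying probabilities this recovers the order of integrability of $\oO$ whose loss is pointed out in \cite[Example 1]{EH22} and \cite[Remark 1]{EHS}.

The tools are not new. Bounding a maximum by a sum, a weighted form of the union bound, is a standard device. The identities just mentioned are instances of the tail-sum formula for expectations. The single series bound is a pathwise form, for indicators, of the principle that comonotonic sums are largest in convex order \cite{KDVGD}. What we contribute is the observation that the first of these devices alone proves the tradeoff.

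\section*{\textbf{Organization of the article}}

Section~\ref{s:BC} proves the quantitative Borel-Cantelli lemma (Lemma~\ref{lem:BC}) and the tradeoff (Theorem~\ref{thm:main}), which contain Lemmas 1 and 2 of \cite{EHS}. The remaining sections are not needed for these proofs. Section~\ref{s:sharp} gives the single series bound and examples, and Section~\ref{s:mart} treats martingales.

\section*{\textbf{Preliminaries and notation}}

We write $\NN=\{1,2,\dots\}$ and $\NN_0=\NN\cup\{0\}$, and fix a probability space $(\Omega,\mathcal{A},\PP)$ and an initial index $n_0\in\NN_0$. The indicator of an event $A$ is $\ind(A)$. Nonnegative sums and expectations may be infinite, and Tonelli's theorem allows us to take them in any order. Empty sums, $\sup\emptyset$ and $0\cdot\infty$ equal $0$.

\section{\textbf{A pathwise proof of the quantitative Borel-Cantelli lemma and the tradeoff}}\label{s:BC}

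\begin{defn}\label{def:main}
The \textbf{overlap count} and the \textbf{last occurrence index} of events $(A_n)_{n\gqq n_0}$ are
\[
\oO:=\sum_{n=n_0}^\infty\ind(A_n),\qquad
\m(\omega):=\sup\{n-n_0+1~|~n\gqq n_0,\ \omega\in A_n\}.
\]
For nonnegative weights $a=(a_n)_{n\gqq n_0}$ and $N\in\NN_0\cup\{\infty\}$ put
\[
\sS(N):=\sum_{n_0\lqq n<n_0+N}a_n,\qquad
K_a:=\sum_{n=n_0}^\infty a_n\sum_{k=n}^\infty\PP(A_k).
\]
The \textbf{fine} at time $n\gqq n_0$ is $s_n:=a_{n_0}+\dots+a_n=\sS(n-n_0+1)$.
\end{defn}

\begin{lem}[\textbf{Quantitative first Borel-Cantelli lemma}]\label{lem:BC}
For arbitrary events $(A_n)_{n\gqq n_0}$ and nonnegative weights $(a_n)_{n\gqq n_0}$ the following hold.
\begin{enumerate}
\item[(a)] $\EE[\sS(\oO)]\lqq\EE[\sS(\m)]\lqq K_a$. If $a_{n_0}>0$ and $K_a<\infty$, then $\oO<\infty$ almost surely.
\item[(b)] With $B_n:=\bigcup_{k\gqq n}A_k$ we have
\[
\m=\sum_{n=n_0}^\infty\ind(B_n)\quad\text{on }\Omega
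\qquad\text{and}\qquad
\EE[\sS(\m)]=\sum_{n=n_0}^\infty a_n\PP(B_n).
\]
\item[(c)] If $A_{n+1}\subseteq A_n$ for all $n\gqq n_0$, then $\EE[\sS(\oO)]=\sum_{n\gqq n_0}a_n\PP(A_n)$.
\end{enumerate}
\end{lem}

\begin{rem}\label{rem:index}
We count $\m$ from the initial index. This is the variable given by the formula in \cite[Lemma 1(b)(i)]{EHS} and used in the proofs there; the normalization is spelled out in the introduction of \cite{HS23}. Definition~1 of \cite{EHS} instead displays $L=\max\{n\gqq n_0~|~\omega\in A_n\}$, which agrees with $\m$ for $n_0=1$. For other $n_0$ the shift is necessary. Indeed, if $a\equiv1$, $A_{n_0}=\Omega$ and all later events are empty, then $\sS(\oO)=K_a=1$ while $\sS(L)=n_0$. Bounds for $L$ itself, when $n_0>1$, follow from Lemma~\ref{lem:BC} with initial index $1$ and $A_1=\dots=A_{n_0-1}=\emptyset$.
\end{rem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:BC}}]
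(a) The total fine $W:=\sum_{k\gqq n_0}s_k\ind(A_k)$ has expectation
\begin{equation}\label{e:mean}
\EE[W]=\sum_{k\gqq n_0}s_k\PP(A_k)=\sum_{n_0\lqq n\lqq k}a_n\PP(A_k)=K_a.
\end{equation}
Every index $n$ at which $A_n$ occurs satisfies $n_0\lqq n<n_0+\m$, so $\oO\lqq\m$. Since $\sS(N)$ is nondecreasing in $N$, with $\sS(0)=0$ and limit $\sS(\infty)$, we have at every point of $\Omega$
\begin{equation}\label{e:key}
\boxed{\ \sS(\oO)\lqq\sS(\m)=\sup_{k\gqq n_0}s_k\ind(A_k)\lqq W.\ }
\end{equation}
Take expectations. The second claim follows from $a_{n_0}\oO\lqq W$.

(b) For $n\gqq n_0$ we have $B_n=\{n<n_0+\m\}$, so $\sum_{n\gqq n_0}a_n\ind(B_n)=\sS(\m)$ by the definition of $\sS$. Put $a\equiv1$ for the first formula, and take expectations for the second.

(c) Here $B_n=A_n$, so (b) gives $\m=\oO$ and the formula.
\end{proof}

\begin{thm}[\textbf{The tradeoff between error tolerance and deviation frequency}]\label{thm:main}
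Let $X$ and $X_n$, $n\gqq n_0$, be random elements of a separable metric space $(\mathcal{X},\mathrm{d})$. Let $\epsilon=(\e_n)_{n\gqq n_0}$ and $a=(a_n)_{n\gqq n_0}$ be positive sequences such that
\[
K(a,\epsilon,n_0):=\sum_{n=n_0}^\infty a_n\sum_{k=n}^\infty\PP(\mathrm{d}(X_k,X)>\e_k)<\infty .
\]
Denote by $\oO_\epsilon$ and $\m_\epsilon$ the variables of Definition~\ref{def:main} for $A_n=\{\mathrm{d}(X_n,X)>\e_n\}$. Then
\[
\limsup_{n\to\infty}\mathrm{d}(X_n,X)\cdot\e_n^{-1}\lqq1\quad\PP\text{-a.s.}
\qquad\text{and}\qquad
\EE[\sS(\oO_\epsilon)]\lqq\EE[\sS(\m_\epsilon)]\lqq K(a,\epsilon,n_0).
\]
The same holds with $\gqq$ in place of $>$ in both $K(a,\epsilon,n_0)$ and $A_n$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:BC}(a). On $\{\oO_\epsilon<\infty\}$ we have $\mathrm{d}(X_n,X)\lqq\e_n$ for all large $n$.
\end{proof}

\begin{rem}
Lemma 2 of \cite{EHS} assumes in addition that $\mathcal{X}$ is complete, that $X_n\to X$ in probability, that $\epsilon$ is nonincreasing and that $a$ is nondecreasing. The constant cannot be lowered in general. For positive weights and $K_a<\infty$, \eqref{e:mean} and \eqref{e:key} show that $\EE[\sS(\m)]=K_a$ if and only if, almost surely, at most one of the events occurs.
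\end{rem}

\section{\textbf{Sharper bounds for the deviation frequency and the tails}}\label{s:sharp}

\noindent Monotone weights allow smaller fines when only $\oO$ is of interest.

\begin{lem}[\textbf{A single series for the overlap count}]\label{lem:single}
For arbitrary events $(A_n)_{n\gqq n_0}$ and nonnegative, nondecreasing weights $(a_n)_{n\gqq n_0}$,
\[
\EE[\sS(\oO)]\lqq\sum_{n=n_0}^\infty a_n\PP(A_n).
\]
\end{lem}

\begin{proof}
The $j$-th event that occurs has index at least $n_0+j-1$, hence weight at least $a_{n_0+j-1}$. Summing over $j$ gives $\sS(\oO)\lqq\sum_{n\gqq n_0}a_n\ind(A_n)$. Take expectations.
\end{proof}

\noindent By Lemma~\ref{lem:BC}(c), equality holds for decreasing events.

\begin{rem}
In \cite{EHS} the tails of $\m$ are estimated by Markov's inequality, followed by an optimization over the weights. This step can be omitted. Let $k\in\NN$ and $N=n_0+k-1$. Then $\{\m\gqq k\}=B_N$, and $s_n\gqq\sS(k)$ for $n\gqq N$. Hence, for all positive weights,
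\begin{equation}\label{e:tail}
\PP(\oO\gqq k)\lqq\PP(\m\gqq k)\lqq\sum_{n\gqq N}\PP(A_n)\lqq\frac{K_a}{\sS(k)} .
\end{equation}
Thus no choice of weights makes $K_a/\sS(k)$ smaller than the plain union bound.
\end{rem}

\noindent In the examples we take $n_0=1$ and $c>0$.

\begin{exm}[\textbf{Polynomial decay}]
For $r>0$ the weights $a_n=n^r-(n-1)^r$ give $\sS(n)=s_n=n^r$. For $r\gqq1$ they are nondecreasing and at most $rn^{r-1}$. Lemmas~\ref{lem:BC} and \ref{lem:single}, with \eqref{e:mean}, yield
\[
\EE[\m^r]\lqq\sum_{n=1}^\infty n^r\PP(A_n)\quad(r>0),\qquad
\EE[\oO^r]\lqq r\sum_{n=1}^\infty n^{r-1}\PP(A_n)\quad(r\gqq1).
\]
Suppose that $\PP(A_n)\lqq cn^{-q}$ for all $n$, with $q>1$, and let $\zeta$ be Riemann's zeta function. Then
\[
\EE[\m^r]\lqq c\,\zeta(q-r)\quad(0<r<q-1),\qquad
\EE[\oO^r]\lqq cr\,\zeta(q-r+1)\quad(1\lqq r<q),
\]
and \eqref{e:tail} gives
\[
\PP(\m\gqq k)\lqq ck^{-q}+c\int_k^\infty x^{-q}\,dx\lqq\frac{cq}{q-1}\,k^{-(q-1)},\qquad k\in\NN.
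\]
In \cite[Example 1]{EHS} both moments are bounded by $cq\,\zeta(q-r)$ for $1\lqq r<q-1$, and the tail bound carries an additional logarithm.
\end{exm}

\begin{exm}[\textbf{Exponential and Weibull decay}]
Suppose that $\PP(A_n)\lqq cb^{n^\alpha}$ for all $n$, with $b\in(0,1)$ and $\alpha\in(0,1]$. By l'H\^opital's rule, $\int_k^\infty b^{x^\alpha}dx\sim k^{1-\alpha}b^{k^\alpha}/(\alpha|\ln b|)$ as $k\to\infty$. So \eqref{e:tail} gives a constant $C=C(b,c,\alpha)$ with
\[
\PP(\m\gqq k)\lqq cb^{k^\alpha}+c\int_k^\infty b^{x^\alpha}dx\lqq Ck^{1-\alpha}b^{k^\alpha},\qquad k\in\NN.
\]
The bounds in \cite[Examples 2 and 3, Appendix B]{EHS} are of order $k^{2-\alpha}b^{k^\alpha}$.
\end{exm}

\section{\textbf{The tradeoff in martingale convergence}}\label{s:mart}

\noindent As in \cite[Section 3]{EHS}, the martingale statements come from inserting a classical tail estimate into the tradeoff. Write $\Delta X_n=X_n-X_{n-1}$. We use two standard results.
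\begin{enumerate}
\item[(i)] An $L^2$-bounded martingale in a separable Hilbert space converges almost surely and in $L^2$; see \cite{Pi16}.
\item[(ii)] If a real martingale satisfies $|\Delta X_k|\lqq c_k$ a.s.\ for constants $c_k>0$, then for $N>n$ and $t>0$ the Azuma-Hoeffding inequality \cite{Az67,Ho63} states that
\[
\PP(|X_N-X_n|\gqq t)\lqq2\exp\Big(-\frac{t^2}{2\sum_{k=n+1}^Nc_k^2}\Big).
\]
\end{enumerate}

\begin{cor}[\textbf{The $L^2$ and Azuma-Hoeffding tradeoffs}]
Let $(X_n)_{n\gqq n_0}$ be a martingale, let $\epsilon$ and $a$ be positive sequences, and assume one of the following.
\begin{enumerate}
\item[(a)] The martingale is bounded in $L^2$, with values in a separable Hilbert space. In this case put $q_n:=\e_n^{-2}\sum_{k>n}\EE[\|\Delta X_k\|^2]$.
\item[(b)] The martingale is real, and $|\Delta X_k|\lqq c_k$ a.s.\ for positive constants with $\sum_kc_k^2<\infty$. In this case put $r(n):=\sum_{k>n}c_k^2$ and $q_n:=2\exp(-\e_n^2/(2r(n)))$.
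\end{enumerate}
Then $X_n$ converges almost surely to a limit $X_\infty$. If $K:=\sum_{n\gqq n_0}a_n\sum_{k\gqq n}q_k<\infty$, then
\[
\limsup_{n\to\infty}\|X_n-X_\infty\|\cdot\e_n^{-1}\lqq1\quad\PP\text{-a.s.}
\qquad\text{and}\qquad
\EE[\sS(\oO_\epsilon)]\lqq\EE[\sS(\m_\epsilon)]\lqq K,
\]
where $\oO_\epsilon$ and $\m_\epsilon$ refer to $A_n=\{\|X_n-X_\infty\|\gqq\e_n\}$. If $a$ is nondecreasing, then $\EE[\sS(\oO_\epsilon)]\lqq\sum_{n\gqq n_0}a_nq_n$, whether or not $K$ is finite.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:single} it suffices to show that $X_\infty$ exists and that $\PP(A_n)\lqq q_n$.

In case (a) the limit exists by (i). Orthogonality of the increments gives $\EE[\|X_\infty-X_n\|^2]=\e_n^2q_n$, and Markov's inequality applies.

In case (b) orthogonality shows that $X_n-X_{n_0}$ is bounded in $L^2$, so the limit exists by (i). For $0<t<\e_n$, Fatou's lemma and (ii) give
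\[
\PP(A_n)\lqq\liminf_{N\to\infty}\PP(|X_N-X_n|\gqq t)\lqq2\exp\big(-t^2/(2r(n))\big).
\]
Let $t\nearrow\e_n$.
\end{proof}

\begin{rem}
Case (a) contains the tradeoff of \cite[Theorem 1]{EHS}, and case (b) that of \cite[Theorem 3(a)]{EHS} for martingales. The hypotheses printed for the latter also admit supermartingales. We do not claim that extension, and it fails: the deterministic supermartingale $X_n=-\sum_{k=1}^n1/k$ has square summable increments and no finite limit.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Az67}
K. Azuma, Weighted sums of certain dependent random variables. T\^ohoku Math. J. 19 (1967), 357--367.

\bibitem{BK65}
L. E. Baum, M. Katz, Convergence rates in the law of large numbers. Trans. Amer. Math. Soc. 120 (1965), 108--123.

\bibitem{CL75}
Y. S. Chow, T. L. Lai, Some one-sided theorems on the tail distribution of sample sums with applications to the last time and largest excess of boundary crossings. Trans. Amer. Math. Soc. 208 (1975), 51--72.

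\bibitem{EH22}
L. F. Estrada, M. A. H\"ogele, Moment estimates in the first Borel-Cantelli Lemma with applications to mean deviation frequencies. Statist. Probab. Lett. (2022). arXiv:2204.04369.

\bibitem{EHS}
L. F. Estrada, M. A. H\"ogele, A. Steinicke, On the tradeoff between almost sure error tolerance and mean deviation frequency in martingale convergence. arXiv:2310.09055.

\bibitem{HF92}
N. L. Hjort, G. Fenstad, On the last time and the number of times an estimator is more than $\e$ from its target value. Ann. Statist. 20 (1992), 469--489. arXiv:2603.09629.

\bibitem{Ho63}
W. Hoeffding, Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963), 13--30.

\bibitem{HS23}
M. A. H\"ogele, A. Steinicke, Deviation frequencies of Brownian path property approximations. arXiv:2302.04115.

\bibitem{HR47}
P. L. Hsu, H. Robbins, Complete convergence and the law of large numbers. Proc. Natl. Acad. Sci. USA 33 (1947), 25--31.

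\bibitem{KDVGD}
R. Kaas, J. Dhaene, D. Vyncke, M. J. Goovaerts, M. Denuit, A simple geometric proof that comonotonic risks have the convex-largest sum. ASTIN Bull. 32 (2002).

\bibitem{La76}
T. L. Lai, On $r$-quick convergence and a conjecture of Strassen. Ann. Probab. 4 (1976), 612--627.

\bibitem{Pi16}
G. Pisier, Martingales in Banach Spaces. Cambridge University Press, 2016.

\end{thebibliography}
\end{document}
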